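# Five real multiplications per entry: the cost of structure preserving quaternion Kaczmarz steps with a preprocessed matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure preserving greedy Kaczmarz methods QRGRK and PmQRGRK of Zheng, Ding and Huang multiply a stored quaternion vector by a quaternion, using 16 real multiplications per entry. Classical formulas lower this to 8. We show that the optimal number is 5 when multiplications and divisions are counted, additions and scalings by fixed constants are free, and the stored vector may be preprocessed. For length $N$, we construct a program with $5N+7$ multiplications and prove that almost every vector requires at least $5N+1$. Consequently, for an $m\times n$ matrix with unit rows, the next iterate, residual and greedy losses can be obtained from the current and previous iterates and residuals with $9m+5n+2$ multiplications. For $n\ge2$ and almost every such matrix, a program valid for all right-hand sides needs at least $9m+5n-13$. We also prove that, for almost every consistent system, producing the iterates and residuals of a run from zero that visits $d<n$ distinct rows costs more than $5d(m+n-d)$. This holds even if the rows are known in advance and the program need only handle quaternion multiples of the right-hand side.

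*2020 Mathematics Subject Classification.* Primary 65F10; Secondary 68Q17, 15B33.

*Keywords.* Quaternion linear systems, Greedy Kaczmarz iteration, Structure preserving algorithm, Multiplicative complexity, Preprocessing.

## 1. Introduction

Signals with three or four channels, such as color images, are often modelled by quaternion vectors. Filtering or restoring them leads to a linear system

$$Ax=c,\qquad A\in\mathbb H^{m\times n},\quad c\in\mathbb H^m, \tag{1}$$

where $\mathbb H$ is the quaternion skew-field. One can solve (1) through its real counterpart $\mathscr R(A)\in\mathbb R^{4m\times4n}$, but this matrix contains every real parameter four times. Structure preserving algorithms, such as that of [6], avoid the repetition.

The randomized Kaczmarz method [12] uses one equation per step. Bai and Wu [1, 2] steered the choice of equation towards large residuals, and Su et al. [13] analyzed a momentum variant. Zheng, Ding and Huang [16] carried the relaxed greedy rule over to (1), without momentum (QRGRK) and with it (PmQRGRK). They work with the first block column of each real counterpart, which removes three quarters of the arithmetic [16, (22)]. We ask how much more can be removed.

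If the residual is updated recursively, both methods spend their multiplications on the squared moduli of the residual entries and on one product

$$\lambda\longmapsto g\lambda,\qquad g\in\mathbb H^N,\quad\lambda\in\mathbb H. \tag{2}$$

Here $\lambda$ is the selected residual entry and $N=m+n-1$. The vector $g$ depends only on $A$, the step size and the selected row, so it can be prepared before the iteration starts.

The full real counterpart evaluates (2) with $64N$ real multiplications, and the scheme of [16] with $16N$. A single quaternion product can be computed with eight, and eight is optimal among bilinear algorithms; see Howell and Lafon [4], de Groote [3] and Lysikov [8]. This gives $8N$, and eight-product formulas are still used in current work on quaternion matrices [7]. Winograd's preprocessing method [14], applied to the real $4N\times4$ matrix of (2), gives $8N+2$. We know of no earlier count below $8N$, and of no earlier lower bound for large $N$ that allows preprocessing and improves on the number $4N$ of real outputs.

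Our contributions, in the cost model of Section 2, are the following.

- We evaluate (2) with $5N+1$ multiplications that involve both $g$ and $\lambda$, and six that involve only $\lambda$. For almost every $g$, the number $5N+1$ is exactly optimal (Theorem 3.4).
- For almost every matrix with unit rows and $n\ge2$, we determine the cost of one iteration, including the greedy losses, to within 15 multiplications. It is $9m+5n+O(1)$ for programs that are valid for all right-hand sides and carry only iterates and residuals between steps (Theorem 4.1).
- For almost every consistent system, we show that sharing work between iterations cannot lower the constant 5 for the updates in runs from zero with $T<n$ distinct rows, where $T=o(m+n)$ (Theorem 4.3 and Corollary 4.4).

Thus the saving of $3/4$ in (2) can be raised to $59/64$ asymptotically, and generically no further. These are results about multiplications. The optimal program needs more additions and storage than the direct formula, and we make no claim about its running time or rounding errors.

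Section 2 fixes the model. Section 3 treats the product (2), and Section 4 treats the two Kaczmarz methods. Section 5 gives small explicit formulas and operation counts, and Section 6 concludes.

## 2. Preliminaries

We write $p=p_0+p_1\mathbf i+p_2\mathbf j+p_3\mathbf k$ for a quaternion, $\bar p$ for its conjugate, $\Re(p)=p_0$ and $\Im(p)=p-p_0$. A star denotes the conjugate transpose. Dimensions, ranks and spans are over $\mathbb R$.

Let $a_j^*$ be the $j$th row of $A$, and fix $\alpha>0$, $\beta\ge0$ and $\theta\in[0,1]$. The residual is $r^k=c-Ax^k$, and the *losses* are $w_j^k=|r_j^k|^2/\|a_j\|^2$. The PmQRGRK method draws $i_k$ from

$$\Big\{j:\ w_j^k\ge\theta\max_l w_l^k+(1-\theta)\|r^k\|^2/\|A\|_F^2\Big\} \tag{3}$$

with probability proportional to $|r_j^k|^2$. With $v^k=a_{i_k}r^k_{i_k}/\|a_{i_k}\|^2$, it then sets

$$x^{k+1}=x^k+\alpha v^k+\beta(x^k-x^{k-1}),\qquad r^{k+1}=r^k-\alpha Av^k+\beta(r^k-r^{k-1}). \tag{4}$$

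The QRGRK method is the case $\alpha=1$, $\beta=0$.

Fix a countable field $\mathbb K\subset\mathbb R$ containing $\alpha,\beta,\theta$. A *program* is a finite sequence of real additions, subtractions, multiplications and divisions. Its operands are inputs, constants from $\mathbb K$, entries of a finite *table* of real numbers, and earlier results. The table represents preprocessing and may depend on the problem in any way. There are countably many programs.

The *cost* of a program is its number of multiplications and divisions, not counting multiplications by constants. A counted operation is *mixed* if it depends, through its operands, on both the table and the inputs.

A program with a given table *computes* a polynomial map if some input causes no division by zero and the outputs are correct for every such input. The outputs are rational functions, so it suffices that they be defined and correct on a set of positive measure. For this reason our lower bounds also apply to the longest path of a procedure with finitely many branches: some branch is taken on a set of positive measure.

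We need the following standard facts.

**Lemma 2.1** ([15, Chapters 2, 3, 6 and 7]). *A set defined by real polynomial equations and inequalities, Boolean operations and real quantifiers is semialgebraic. A semialgebraic set of positive measure has an interior point. If $Z\subset\mathbb R^p\times\mathbb R^q$ is semialgebraic and its projection to $\mathbb R^p$ has an interior point, then $Z$ contains the graph of a $C^2$ map on a nonempty open subset of $\mathbb R^p$.*

The next lemma adapts Strassen's second order truncation [11] to programs with a table.

**Lemma 2.2.** *Let $F(g,z)$ be a real polynomial map. Consider a program of cost $L$, in which arbitrary real constants are allowed. Suppose that, for every $g$ in a set of positive measure, some table makes it compute $F(g,\cdot)$.*

*Then there are a point $(g_0,z_0)$ and linear forms $\xi_l(\gamma,\zeta),\eta_l(\gamma,\zeta)$, one pair for each counted operation, with the following property. The quadratic part of every component of $F(g_0+\gamma,z_0+\zeta)$ is a linear combination of $\xi_1\eta_1,\dots,\xi_L\eta_L$, plus a quadratic form in $\gamma$ alone. If operation $l$ is not mixed, then $\xi_l\eta_l$ involves only $\gamma$ or only $\zeta$.*

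*Proof.* The pairs $(g,\tau)$ such that the table $\tau$ makes the program compute $F(g,\cdot)$ form a semialgebraic set. By Lemma 2.1, we can choose a valid table $\tau(g)$ that is $C^2$ near some $g_0$. Choose $z_0$ at which no division by zero occurs with the table $\tau(g_0)$. Near $(g_0,z_0)$, every intermediate result is then a $C^2$ function of $(g,z)$, and the outputs equal $F$.

Let $df$ and $Qf$ be the linear and quadratic Taylor terms of $f$ at this point. For inputs and constants $Qf=0$, and for table entries $Qf$ involves only $\gamma$. The operator $Q$ is linear. For $f=f_1f_2$ and $f=f_1/f_2$ we have, respectively,

$$Qf=f_2\,Qf_1+f_1\,Qf_2+df_1\,df_2,\qquad Qf=\frac{Qf_1-f\,Qf_2-df\,df_2}{f_2},$$

with the coefficients evaluated at $(g_0,z_0)$. Each counted operation therefore introduces one product of linear forms. Both assertions follow by induction along the program. □

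Finally, we recall Winograd's identity [14]:

$$\kappa\ell+\kappa'\ell'=(\kappa+\ell')(\kappa'+\ell)-\kappa\kappa'-\ell\ell'. \tag{5}$$

If $\kappa,\kappa'$ and $\kappa\kappa'$ are in the table, it evaluates a bilinear form of rank two with one mixed multiplication.

## 3. The quaternion vector-number multiplication

Lemma 2.2 and identity (5) lead to the same quantity. Let $R(N)$ be the least number of real bilinear forms of rank at most two on $\mathbb H^N\times\mathbb H$ whose span contains the $4N$ real coordinates of $g\lambda$. We shall prove that $R(N)=5N+1$.

The construction uses polynomial evaluation and interpolation, with nodes on three circles. The coordinates of $\bar p\lambda$ are

$$\begin{aligned}
\phi_0&=p_0\lambda_0+p_1\lambda_1+p_2\lambda_2+p_3\lambda_3,&\phi_1&=p_0\lambda_1-p_1\lambda_0-p_2\lambda_3+p_3\lambda_2,\\
\phi_2&=p_0\lambda_2+p_1\lambda_3-p_2\lambda_0-p_3\lambda_1,&\phi_3&=p_0\lambda_3-p_1\lambda_2+p_2\lambda_1-p_3\lambda_0.
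\end{aligned}$$

For real $t$, define the auxiliary form

$$\psi_t(p,\lambda)=t\,p_0\lambda_0+p_2\lambda_2-p_3\lambda_3 .$$

For $s\in\{1,2,3\}$ and real $\rho,\sigma$, consider

$$\psi_t-\rho\,\phi_0+\sigma\,\phi_s. \tag{6}$$

Its matrix has diagonal $(t-\rho,-\rho,1-\rho,-1-\rho)$. It splits into two $2\times2$ blocks, one on the indices $\{0,s\}$ and one on the remaining indices. Each block has off-diagonal entries $\sigma$ and $-\sigma$. The determinants are as follows.

| $s$ | block on $\{0,s\}$ | other block |
|---|---|---|
| 1 | $\rho^2+\sigma^2-t\rho$ | $\rho^2+\sigma^2-1$ |
| 2 | $\rho^2+\sigma^2-\rho+t(1-\rho)$ | $\rho^2+\sigma^2+\rho$ |
| 3 | $\rho^2+\sigma^2+\rho-t(1+\rho)$ | $\rho^2+\sigma^2-\rho$ |

Call $(s,\rho,\sigma,t)$ a *node* if $\rho,\sigma$ are nonzero rationals and one of the following holds:

$$\begin{aligned}
s&=1,&\rho^2+\sigma^2&=1,&t&=1/\rho;\\
s&=2,&\rho^2+\sigma^2&=-\rho,&t&=2\rho/(1-\rho);\\
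s&=3,&\rho^2+\sigma^2&=\rho,&t&=2\rho/(1+\rho).
\end{aligned} \tag{7}$$

At a node both determinants vanish, so (6) has rank at most two. Each circle in (7) has infinitely many rational points. Hence each $s$ occurs with infinitely many values of $t$. Changing the sign of $\sigma$ takes a node to a node.

Let $\mathcal V$ be the space of tuples $(\Psi,\Phi_0,\Phi_1,\Phi_2,\Phi_3)$ of real polynomials with $\deg\Psi\le N$ and $\deg\Phi_s\le N-1$. Its dimension is $5N+1$. A node defines on $\mathcal V$ the functional

$$\Psi(t)-\rho\,\Phi_0(t)+\sigma\,\Phi_s(t). \tag{8}$$

**Lemma 3.1.** *There are $5N+1$ nodes whose functionals form a basis of the dual of $\mathcal V$.*

*Proof.* Suppose that (8) vanishes at every node. Comparing the two signs of $\sigma$ shows that each of $\Phi_1,\Phi_2,\Phi_3$ has infinitely many zeros, so these polynomials vanish. Nodes with $s=1$ have $\rho=1/t$ and give the polynomial identity $t\Psi=\Phi_0$. Nodes with $s=2$ have $\rho=t/(t+2)$ and give $(t+2)\Psi=t\Phi_0$. Thus $(t^2-t-2)\Psi=0$, and so $\Psi=\Phi_0=0$. The functionals therefore span the dual. □

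Such nodes can be found by Gaussian elimination over the rationals, independently of $g$. Fix them. Given $g$ and $\lambda$, put

$$p(t)=\sum_{j=1}^N\bar g_j\,t^{j-1},\qquad\Psi(t)=\psi_t(p(t),\lambda),\qquad\Phi_s(t)=\phi_s(p(t),\lambda). \tag{9}$$

This tuple belongs to $\mathcal V$, and the coefficient of $t^{j-1}$ in $\Phi_s$ is the $s$th coordinate of $g_j\lambda$. The value of (8) at the $l$th node is the form (6) evaluated at $(p(t),\lambda)$. Factoring the two singular blocks, we can write this value as

$$B_l(g,\lambda)=\kappa_l(g)\ell_l(\lambda)+\kappa_l'(g)\ell_l'(\lambda). \tag{10}$$

The four linear forms have rational coefficients, and $\ell_l,\ell_l'$ involve disjoint pairs of coordinates of $\lambda$. By Lemma 3.1, each coordinate of $g\lambda$ is a fixed rational combination of $B_1,\dots,B_{5N+1}$. This gives the following algorithm.

> **Algorithm 3.2** (Multiplication of a stored vector by a quaternion)
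>
> *Table:* $\kappa_l(g)$, $\kappa_l'(g)$ and their product, for $1\le l\le5N+1$. *Input:* $\lambda$. *Output:* $g\lambda$.
>
> 1. Compute the six products $\lambda_s\lambda_{s'}$ with $0\le s<s'\le3$.
> 2. Form $\ell_l,\ell_l'$ as linear combinations of the coordinates of $\lambda$. Form $\ell_l\ell_l'$ as a linear combination of the six products.
> 3. Compute each $B_l$ by (5).
> 4. Recover the coefficients of $\Phi_0,\dots,\Phi_3$ from the $B_l$.

We now show that no shorter list of forms exists. The argument begins with the fact that a real plane in $\mathbb H$ is transversal to almost all of its right multiples. A related transversality argument for real matrix pencils appears in [5].

**Theorem 3.3.** *For every $N\ge1$, we have $R(N)=5N+1$.*

*Proof.* The forms (10) give the upper bound. For the lower bound, suppose that

$$g\lambda=\sum_{l=1}^L\Re\big(b_l(g)\lambda\big)\,u_l,$$

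where $u_l\in\mathbb H^N$ and each $b_l:\mathbb H^N\to\mathbb H$ is real linear of rank at most two. Every representation by $L$ forms of rank at most two can be written in this way.

Put $f_l(y)=\Re(y^*u_l)$. Multiply on the left by $y^*$ and take real parts. Since $\lambda$ is arbitrary, we get

$$y^*g=\sum_{l=1}^Lf_l(y)\,b_l(g)\qquad(y,g\in\mathbb H^N). \tag{11}$$

In particular, the $f_l$ have no common zero other than $0$, so they span the real dual of $\mathbb H^N$. Also, $b=(b_1,\dots,b_L)$ is injective. Its range $\mathcal B\subset\mathbb H^L$ has dimension $4N$.

*Step 1: $L\ge5N$.* Associate with $v\in\mathbb H^L$ the map $y\mapsto\sum_lf_l(y)v_l$. This defines a real linear surjection onto the space of real linear maps $\mathbb H^N\to\mathbb H$, which has dimension $16N$. Let $\mathcal E$ be the preimage of the $4N$-dimensional subspace of maps $y\mapsto y^*g$. Then

$$\dim\mathcal E=4L-12N.$$

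By (11), $\mathcal B\subset\mathcal E$. Since the $f_l$ are real valued and $(y^*g)q=y^*(gq)$, the space $\mathcal E$ is closed under right multiplication by quaternions.

Choose a real plane $P_l\subset\mathbb H$ containing the range of $b_l$. If $p,p'$ is a basis of $P_l$, then $P_l=pC_l$, where $C_l=\operatorname{span}\{1,p^{-1}p'\}$ is a subfield isomorphic to $\mathbb C$. For $q\notin C_l$ we have $C_l\cap C_lq=0$, and therefore

$$\mathbb H=P_l\oplus P_lq. \tag{12}$$

Take $q$ outside the finitely many planes $C_l$. Applying (12) in each coordinate gives $\mathcal B\cap\mathcal Bq=0$. Both spaces lie in $\mathcal E$, so $8N\le4L-12N$. Thus $L\ge5N$.

*Step 2: $L\ne5N$.* Suppose that $L=5N$. Then $\mathcal E=\mathcal B\oplus\mathcal Bq$ for every $q\notin\bigcup_lC_l$. Let $\pi_l^q$ be the projection onto $P_l$ along $P_lq$. It follows that

$$(\pi_l^qv_l)_{l=1}^L\in\mathcal B\qquad\text{for all }v\in\mathcal E. \tag{13}$$

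Since $L>4N$, there is a nonzero $\omega\in\mathbb R^L$ with $\sum_l\omega_lf_l=0$. We may assume that $\omega_1\ne0$. For every quaternion $\mu$, the vector $\omega\mu$ belongs to $\mathcal E$.

Choose orthogonal unit imaginary quaternions $w,e$ with $C_1=\operatorname{span}\{1,w\}$, and let $I=\{l:C_l=C_1\}$. For small $\varepsilon>0$, the quaternion $q=w+\varepsilon e$ lies in no $C_l$. If $l\notin I$, then $w\notin C_l$, so $\pi_l^q$ stays bounded as $\varepsilon\to0$.

If $l\in I$, then $P_lw=P_l$, and $P_le$ is the orthogonal complement of $P_l$. Write $\nu\in\mathbb H$ as $p+p'e$ with $p,p'\in P_l$. Using $w^2=-1$ and $ewe=w$, we find

$$\nu we=\big(p'w+\varepsilon^{-1}p\big)+\big(\varepsilon^{-1}pw\big)q .$$

Hence $\varepsilon\,\pi_l^q(\nu we)\to p=O_l\nu$, where $O_l$ is the orthogonal projection onto $P_l$.

Apply (13) to $v=\omega\,\nu we$, multiply by $\varepsilon$, and let $\varepsilon\to0$. We conclude that for each $\nu$ there is a vector $g(\nu)$ with

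$$b_l(g(\nu))=\begin{cases}\omega_lO_l\nu,&l\in I,\\0,&l\notin I.\end{cases} \tag{14}$$

By (11),

$$y^*g(\nu)=S_y\nu,\qquad S_y=\sum_{l\in I}f_l(y)\,\omega_lO_l .$$

Every $S_y$ is a symmetric operator on $\mathbb H=\mathbb R^4$.

Let $\Lambda_h$ denote left multiplication by $h$. The last identity gives $S_{y\bar h}=\Lambda_hS_y$, so $\Lambda_hS_y$ is symmetric too. For $h=\mathbf i,\mathbf j,\mathbf k$ the operator $\Lambda_h$ is skew-symmetric. Therefore $S_y$ anticommutes with all three of them. Anticommuting with the first two, it also commutes with $\Lambda_{\mathbf k}=\Lambda_{\mathbf i}\Lambda_{\mathbf j}$. This forces $S_y=0$ for every $y$, and so $g(\nu)=0$ for every $\nu$. For $0\ne\nu\in P_1$, this contradicts (14) with $l=1$. □

**Theorem 3.4.** *Let $N\ge1$.*

*(a) One program computes $\lambda\mapsto g\lambda$ for every $g\in\mathbb H^N$, with a table depending on $g$, using $5N+1$ mixed multiplications and six other multiplications. All its remaining operations are additions and subtractions.*

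*(b) Fix a program with fewer than $5N+1$ mixed operations, allowing arbitrary real constants. The vectors $g$ for which some table makes it compute $\lambda\mapsto g\lambda$ form a null set. Consequently, for almost every $g$, every program with constants in $\mathbb K$ needs at least $5N+1$ mixed operations.*

*Proof.* (a) Algorithm 3.2 has the stated numbers of multiplications, apart from rational scalings. To remove these, rescale the factors in (10) so that $\ell_l,\ell_l'$ have integer coefficients. Let $D$ be a common denominator of the coefficients in step 4, and build the table from $g/D$. All remaining scalings are by integers and can be done by additions and subtractions.

(b) The set is semialgebraic. Suppose that it has positive measure, and apply Lemma 2.2 to $F(g,\lambda)=g\lambda$. The quadratic part of $(g_0+\gamma)(\lambda_0+\mu)$ is $\gamma\mu$. The part of $\xi_l\eta_l$ that is bilinear in $\gamma$ and $\mu$ is

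$$\xi_l(\gamma,0)\,\eta_l(0,\mu)+\eta_l(\gamma,0)\,\xi_l(0,\mu). \tag{15}$$

This form has rank at most two, and it vanishes unless operation $l$ is mixed. The coordinates of $\gamma\mu$ lie in the span of these forms, contrary to Theorem 3.3. The last assertion follows by taking the union over countably many programs. □

**Remark 3.5.** For real or complex data, each real coordinate of $g\lambda$ has rank at most two. One mixed multiplication per real output is then enough. Over the quaternions, each entry requires one further multiplication, together with a single extra one for the whole vector.

**Remark 3.6.** Applying Theorem 3.4(a) to blocks of a fixed length $b$, with step 1 shared, gives $5N+\lceil N/b\rceil+6$ multiplications and $O(N)$ additions. The implied constant depends on $b$.

## 4. The QRGRK and PmQRGRK methods

We first consider a single iteration, including the losses needed for the next choice of row. Assume that the rows have unit norm. Normalizing the equations changes neither the projections nor the losses, although it can change the threshold and probabilities in (3).

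With unit rows, $w_j^k=|r_j^k|^2$ and $\|r^k\|^2/\|A\|_F^2$ is the mean of the losses. Given the losses, the choice of row takes only additions, comparisons, fixed scalings and one multiplication by a random number.

By an *iteration with row $i$* we mean the computation

$$(c,x^k,x^{k-1},r^k,r^{k-1})\longmapsto(x^{k+1},r^{k+1},w_1^{k+1},\dots,w_m^{k+1})$$

defined by (4) with $i_k=i$.

**Theorem 4.1.** *Let $n\ge2$, and let $A\in\mathbb H^{m\times n}$ have unit rows.*

*(a) An iteration with row $i$ can be performed at cost $9m+5n+2$, with a table depending only on $A$, $i$ and $\alpha$.*

*(b) For almost every $A$, with respect to the product of the uniform measures on the unit spheres, the following holds. For any $i$, $x^k$ and $x^{k-1}$, a program that performs this iteration for all $c$ in a subset of $\mathbb H^m$ of positive measure has cost at least $9m+5n-13$.*

*Proof.* (a) We have $v^k=a_ir_i^k$ and $(Av^k)_i=r_i^k$. The remaining entries of $\alpha v^k$ and $\alpha Av^k$ form one product (2), with $\lambda=r_i^k$ and $N=m+n-1$. By Theorem 3.4, it costs $5m+5n+2$. The rest of (4) is free, and the losses take $4m$ squarings.

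(b) Put $N=m+n-2$, and let

$$g=\alpha\big((-a_j^*a_i)_{j\ne i},\ a_{i,2},\dots,a_{i,n}\big)\in\mathbb H^N,$$

where $a_{i,l}$ is the $l$th entry of $a_i$. We index the first $m-1$ entries of $g$ by $j\ne i$.

For independent uniform unit rows, $g$ has a density. Indeed, the last $n-1$ entries of $a_i$ have a density. Given $a_i$, the quaternions $a_j^*a_i$ are independent, and each has a density because $n\ge2$. It therefore suffices to show that each program of smaller cost can work only for a null set of vectors $g$.

Fix $x^k$ and $x^{k-1}$, and use the variables

$$\lambda=r_i^k,\qquad z_j=r_j^k+\beta(r_j^k-r_j^{k-1})\quad(j\ne i).$$

The difference $r^k-r^{k-1}$ does not depend on $c$, so these variables are a translate of $c$. Every input is a table entry, or is obtained from one of these variables by adding a table entry. Moreover, $r_j^{k+1}=z_j+g_j\lambda$ for $j\ne i$. By adding free operations and table entries, we turn a program of cost $L$ for the iteration into one of the same cost for

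$$F(g;\lambda,z)=\Big(g\lambda,\ \sum_{j\ne i}|z_j+g_j\lambda|^2\Big).$$

Suppose that this program works for a set of $g$ of positive measure. Apply Lemma 2.2, and denote the increments of $g,\lambda,z$ by $\gamma,\mu,\zeta$. We use the substitution method of Pan [9]; see also [10].

Setting $\gamma=\mu=0$ in the quadratic part of the last output shows that $\|\zeta\|^2$ is a linear combination of the products $\xi_l(0,0,\zeta)\eta_l(0,0,\zeta)$. The forms $\xi_l(0,0,\cdot)$ therefore have no common nonzero zero. Hence $4(m-1)$ of them form a basis of the dual of $\mathbb H^{m-1}$.

For these indices, solve the equations $\xi_l(\gamma,\mu,\zeta)=0$ for $\zeta$ as a linear function of $(\gamma,\mu)$. Substituting this solution removes $4(m-1)$ products. It leaves the quadratic part $\gamma\mu$ of the first output unchanged. Taking bilinear parts as in (15), we obtain $R(N)\le L-4(m-1)$. By Theorem 3.3,

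$$L\ge5(m+n-2)+1+4(m-1)=9m+5n-13.$$

A countable union over programs and indices $i$ completes the proof. □

**Remark 4.2.** The rule (3) can select row $i$ whenever its loss is the largest. This happens on a nonempty open set of right-hand sides, so part (b) applies to implementations of either method that are valid for all $c$. If $m\le n$, as in the numerical tests of [16], then for almost every $A$ all these systems are consistent.

Theorem 4.1 allows only the iterates and residuals to be carried between steps. Our last result concerns the updates (4) alone. It allows arbitrary stored information, and it involves only consistent systems, for any shape of $A$. The rows need not be normalized.

Start from $x^{-1}=x^0=0$, and fix a sequence of rows $i_0,\dots,i_{T-1}$. Replacing $c$ by $c\lambda$, with $\lambda\ne0$, replaces $x^k$ and $r^k$ by $x^k\lambda$ and $r^k\lambda$. It preserves consistency and every selection probability in (3).

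We say that a program *reproduces the run* if, with some table and with input $c\lambda$, it computes $x^k\lambda$ and $r^k\lambda$ for $1\le k\le T$, as functions of $\lambda$. The program and its table may depend on $A$, $c$ and the whole sequence of rows.

**Theorem 4.3.** *For almost every $(A,x_*)\in\mathbb H^{m\times n}\times\mathbb H^n$, with $c=Ax_*$, the following holds. If the sequence of rows contains exactly $d$ distinct indices, where $1\le d<n$, then every program that reproduces the run has cost at least*

$$5d(m+n-d)+1.$$

*For every $A$ with nonzero rows, the $T$ updates can be performed at cost $T(5m+5n+2)$.*

*Proof.* The upper bound follows as in Theorem 4.1(a), with the row norms included in the table.

For the lower bound, there are countably many sequences and programs, so we may fix one of each. Renumber the rows so that the first visits occur in the order $1,\dots,d$. Let $v_j$ be the vector $v^k$ at the first visit to row $j$. Put

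$$g=\big(v_j,\ a_l^*v_j\big)_{1\le j\le d<l\le m}\in\mathbb H^N,\qquad N=d(m+n-d).$$

By (4), the vector $g\lambda$ can be obtained from the inputs and outputs by free operations.

Suppose that the cost is at most $5N$. Let $\mathcal N$ be the set of pairs $(c,g)$ for which some table makes the extended program return $g\lambda$ on input $c\lambda$. This set is semialgebraic. For fixed $c$, forming $c\lambda$ from $\lambda$ uses only additions and multiplications by real constants. By Theorem 3.4(b), every section of $\mathcal N$ with $c$ fixed is null. Hence $\mathcal N$ is null.

It remains to show that the preimage of $\mathcal N$ under the rational map

$$\Gamma:(A,x_*)\longmapsto(c,g)$$

is null. It is enough to find one point at which the differential of $\Gamma$ is onto. The differential is then onto outside a proper algebraic subset, and the preimage of a null set under a submersion is null.

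Take $a_j=e_j$ for $j\le d$, where the $e_j$ are the coordinate vectors, and take $x_*=(1,\dots,1)^T$. By varying $x_*$, we can give $c_1,\dots,c_d$ arbitrary variations, independently of those of $a_1,\dots,a_d$. We have

$$v_j=a_j\,\frac{c_j-a_j^*x}{\|a_j\|^2},$$

where $x$ is the iterate at the first visit to row $j$. This iterate depends only on $a_l,c_l$ with $l<j$, and it is a quaternion combination of those $a_l$. At the chosen point, its $j$th entry is zero and $v_j=e_j$.

With $c_j$ fixed, the derivative of $v_j$ with respect to $a_j$ is

$$\delta\longmapsto\delta-e_j\big(\delta^*x+2\Re(\delta_j)\big).$$

If this vanishes, then $\delta_l=0$ for $l\ne j$. It follows that $\delta^*x=0$, and then that $\delta_j-2\Re(\delta_j)=-\bar\delta_j=0$. The derivative is therefore invertible. The dependence on the rows is block triangular, so $c_1,\dots,c_d,v_1,\dots,v_d$ can be given arbitrary variations.

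These quantities do not depend on the rows $l>d$. For each such row, the remaining components of $\Gamma$ are

$$(c_l,a_l^*v_1,\dots,a_l^*v_d)=a_l^*\,[x_*,v_1,\dots,v_d].$$

Since $d<n$, the map $a_l\mapsto a_l^*[x_*,e_1,\dots,e_d]$ is onto $\mathbb H^{d+1}$. Thus the differential of $\Gamma$ is onto. □

**Corollary 4.4.** *Let $m+n\to\infty$, and consider runs from zero through $T$ distinct rows, where $1\le T<n$ and $T=o(m+n)$. For almost every $(A,x_*)$, the least cost of reproducing such a run is $(5+o(1))(m+n)T$.*

*Proof.* Take $d=T$ in Theorem 4.3. □

**Remark 4.5.** One may avoid forming the iterates and compute only the residuals. For $d<\min\{m,n\}$, deleting the entries $v_j$ from $g$ in the proof gives the lower bound $5d(m-d)+1$. The corresponding upper bound is $T(5m+2)$.

## 5. Examples

The optimal counts for $N=1$ and $N=3$ are attained by formulas whose coefficients are $0$ and $\pm1$.

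**Example 5.1.** In the notation of Section 3, put

$$\begin{aligned}
E_1&=p_0\lambda_1-p_1\lambda_0,\\
E_2&=p_2\lambda_3-p_3\lambda_2,\\
E_3&=(p_0-p_3)(\lambda_1+\lambda_2)+(p_1+p_2)(\lambda_3-\lambda_0),\\
E_4&=(p_0+p_2)(\lambda_1+\lambda_3)-(p_1+p_3)(\lambda_0+\lambda_2).
\end{aligned}$$

Expanding gives

$$\phi_1=E_1-E_2,\qquad\phi_2=E_3-E_1-E_2,\qquad\phi_3=E_4-E_1-E_2.$$

By (5), the imaginary part of a product therefore takes four mixed multiplications. The real part $(p_0\lambda_0+p_1\lambda_1)+(p_2\lambda_2+p_3\lambda_3)$ takes two more, for a total of $6=R(1)$. Only four products involving $\lambda$ alone occur, and all entries can share them. This evaluates (2) with $6N+4$ multiplications.

**Example 5.2.** For $N=3$, also store $g_4=\mathbf ig_1+\mathbf jg_2+\mathbf kg_3$. Compute only the imaginary parts of the four products $y^{(j)}=g_j\lambda$, as in Example 5.1. The missing real parts are

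$$y^{(1)}_0=y^{(4)}_1-y^{(2)}_3+y^{(3)}_2,\qquad y^{(2)}_0=y^{(4)}_2+y^{(1)}_3-y^{(3)}_1,\qquad y^{(3)}_0=y^{(4)}_3-y^{(1)}_2+y^{(2)}_1 .$$

This uses $16=R(3)$ mixed multiplications. When $3$ divides $N$, it evaluates (2) with $16N/3+4$ multiplications.

**Example 5.3.** Table 1 evaluates the counts for four matrix sizes used in [16]. The entries come from the formulas and are not measurements. Every row uses the residual recurrence (4) and includes the losses. Recomputing the residual by [16, (22a)] would take $16mn$ multiplications per iteration.

**Table 1.** Multiplications per iteration for unit rows.

| Method for (2) | Count | (400, 400) | (800, 800) | (150, 4000) | (200, 5000) |
|---|---|---|---|---|---|
| First block column [16] | $20m+16n-16$ | 14384 | 28784 | 66984 | 83984 |
| Eight-product formula [4] | $12m+8n-8$ | 7992 | 15992 | 33792 | 42392 |
| Algorithm 3.2 | $9m+5n+2$ | 5602 | 11202 | 21352 | 26802 |
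| Generic lower bound | $9m+5n-13$ | 5587 | 11187 | 21337 | 26787 |

## 6. Conclusions

With preprocessing, multiplying a generic quaternion vector of length $N$ by a quaternion takes exactly $5N+1$ mixed multiplications, and $5N+7$ multiplications suffice in total. For generic matrices with unit rows, this fixes the cost of one QRGRK or PmQRGRK iteration, as defined in Section 4, at $9m+5n+O(1)$. For generic consistent systems, the constant 5 in the updates also persists over short runs through distinct rows.

The lower bounds do not cover special families of measure zero, such as the Toeplitz and purely imaginary matrices in the image restoration example of [16]. They also leave open whether work can be shared in long runs that revisit rows, or between the losses of successive iterations.
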